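# How many neurons does a dynamical portrait need? Sharp bounds and a critical number of task parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2017) argued that the number of recorded neurons needed to recover a dynamical portrait grows only logarithmically with neural task complexity (NTC). Their argument controls pairwise distances. We determine the number needed for the portrait itself, meaning the span of a fixed number $d$ of leading principal components. We work in their most favorable setting, a very large circuit with independent Gaussian tuning curves.

For every covariance spectrum with $1\le\Gamma<\infty$, where $\Gamma=\sum_{k>d}\mu_d\mu_k/(\mu_d-\mu_k)^2$, the mean squared error of PCA from $M$ neurons has order $\min\{1,\Gamma/M\}$. The constants depend only on $d$. For their random smooth manifold, with Gaussian autocorrelation, $K$ periodic task parameters of equal range and $d=2K$, the threshold $\Gamma$ grows as $\mathrm{NTC}^{4/K}$ for $K\le3$, as $\mathrm{NTC}\log\mathrm{NTC}$ for $K=4$, and as $\mathrm{NTC}$ for $K\ge5$. With $o(\Gamma)$ neurons, the recovered portrait is asymptotically orthogonal to the true one. No method improves this order uniformly over nearby populations with the same spectrum.

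## 1 Introduction

A large recording usually reaches the reader as a plot of two or three principal components. How many neurons must be recorded before that plot stops changing?

[Gao et al., 2017] gave an optimistic answer in two parts. First, the dimensionality of trial-averaged activity is bounded by the NTC, and motor cortical data lie near this bound, which they call the dimensionality frontier. Second, recording from a randomly oriented population acts as a random projection, so order $\log\mathrm{NTC}$ neurons preserve all pairwise distances. The second part is well supported [Baraniuk and Wakin, 2009, Eftekhari and Wakin, 2015, Lahiri et al., 2016]. However, Gao et al. define the correct portrait as the result of reducing the dimension of the full population, and principal components can move a long way while distances barely change.

We show that the logarithmic law does not extend to portraits, and we find what replaces it. There are two main results.

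The first is a law for PCA with Gaussian data. Classical theory gives the error for a fixed covariance as the sample grows [Anderson, 1963, Dauxois et al., 1982]. The general finite-sample versions known to us impose extra conditions on the sample size [Koltchinskii and Lounici, 2017, Wahl, 2019, Reiß and Wahl, 2020, Jirak and Wahl, 2020]. These conditions can exceed the true threshold by a power of the NTC. We remove them for portraits of fixed dimension. The resulting upper bound matches lower bounds obtained by the invariance method of [Wahl, 2022].

The second is the threshold, with its constant, for the random smooth manifolds that Gao et al. use to exemplify the frontier. A single closed trajectory needs order $\mathrm{NTC}^4$ neurons, and the law changes form at four task parameters.

We first define the error of a portrait, then state the general law and evaluate it on the frontier. We then extend the lower bound from PCA to every method. The proofs are in the Supplementary Materials.

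## 2 Portraits of a randomly oriented population

Each neuron has a mean-subtracted tuning curve $x_n(t)$, viewed in $L^2$ of the uniform probability measure on task space. We take $x_1,\dots,x_M$ to be independent centered Gaussian processes with a common task covariance $\mathbf C$. This is the large-circuit limit of a randomly oriented manifold. It is also the model of Supplementary Section IV.II of [Gao et al., 2017]. There is no measurement noise.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\mathbf C$, with finite sum, and let $e_k$ be the eigenfunctions. Assume $\mu_d>\mu_{d+1}>0$. The true portrait is the map $t\mapsto(\sqrt{\mu_i}\,e_i(t))_{i\le d}$. Let $P$ project onto the span of its coordinates.

An *estimator* is a measurable, possibly randomized, rule that returns an orthogonal projection $\hat P$ of rank $d$. For $M\ge d$, PCA returns the projection onto the top $d$ eigenfunctions of $M^{-1}\sum_n x_n\otimes x_n$, which is almost surely unique. We measure error by
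$$\ell=1-\frac{\operatorname{Tr}(\hat PP)}{d}=\frac{\|\hat P-P\|_{\rm HS}^2}{2d}\in[0,1].\tag{1}$$
This measure forgives any invertible linear change of the plotted axes. When $\ell=1$, every recovered coordinate is uncorrelated with every true one.

## 3 A spectral sum sets the number of neurons

To first order, a discarded mode $k$ leaks into component $d$ with mean squared amplitude $\gamma_k/M$, where
$$\gamma_k=\frac{\mu_d\mu_k}{(\mu_d-\mu_k)^2}.\qquad\text{Put}\quad\Gamma=\sum_{k>d}\gamma_k.\tag{2}$$
Near the threshold, sampling can shift the eigenvalues by much more than the gaps between them, so there is no obvious reason to trust a first-order calculation. It nevertheless gives the right answer.

**Theorem 1.** *In the Gaussian model, suppose that $\Gamma\ge1$ and $M\ge d$. There are positive constants $c_d,c_d'$, depending only on $d$, for which PCA satisfies the following.*

*(a) For every such spectrum,*
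$$c_d\min\{1,\Gamma/M\}\le\mathbb E\ell\le c_d'\min\{1,\Gamma/M\}.$$

*(b) If also $\mu_1=\mu_d$, as always when $d=1$, and $M\ge\Gamma$, then*
$$|\mathbb E\ell-\Gamma/M|\le c_d'(\Gamma/M)^{6/5}.$$

Since $\gamma_k\ge\mu_k/\mu_d$, the assumption $\Gamma\ge1$ holds whenever the discarded variance is at least $\mu_d$.

The same inequality links $\Gamma$ to the participation ratio $\mathrm{PR}=(\sum\mu_k)^2/\sum\mu_k^2$, the dimensionality measure of Gao et al.:
$$\Gamma\ge\frac{\operatorname{Tr}\mathbf C}{\mu_1}-d\ge\sqrt{\mathrm{PR}}-d.\tag{3}$$
Thus, for a portrait of fixed dimension, PCA needs at least order $\sqrt{\mathrm{NTC}}$ neurons in *every* Gaussian population whose dimensionality is comparable to its NTC. The standard example needs many more.

## 4 The cost of a portrait on the dimensionality frontier

Take $K$ periodic task parameters, each with range $L$ and correlation length $\lambda$. Before mean subtraction, let the covariance be the periodization of $\exp(-|s-t|^2/\lambda^2)$. The NTC of Gao et al. is
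$$V=(2/\pi)^{K/2}(L/\lambda)^K.$$
After mean subtraction there is one real Fourier mode for each $k\in\mathbb Z^K\setminus\{0\}$. Its eigenvalue is proportional to
$$e^{-\beta|k|^2},\qquad\beta=\pi^2\lambda^2/L^2=2\pi V^{-2/K}.\tag{4}$$
The top eigenspace has dimension $d=2K$ and is spanned by the sine and cosine of each parameter. The true portrait is therefore a faithful picture of the task: a ring for $K=1$, a torus for $K=2$, and so on.

**Theorem 2.** *For this model, with $K$ fixed, $d=2K$ and $V\to\infty$,*
$$\Gamma\sim\begin{cases}\dfrac{s_K}{4\pi^2}\,V^{4/K},&K\le3,\\[2mm]\dfrac18\,V\ln V,&K=4,\\[2mm]2^{-K/2}\,\zeta(K/2-1)\,V,&K\ge5,\end{cases}\tag{5}$$
*where $s_K=\sum_{|k|^2\ge2}(|k|^2-1)^{-2}$ and $\zeta$ is the Riemann zeta function. The mean error of PCA tends to $0$ if and only if $M/\Gamma\to\infty$, and in that case $\mathbb E\ell\sim\Gamma/M$. If $M/\Gamma\to0$, the mean error tends to $1$.*

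For a closed trajectory, $s_1=\pi^2/6-11/8$, so $\Gamma\approx0.0068\,V^4$. At an NTC of 100 this is about $7\times10^5$ neurons.

The failure also appears in the distortion measure of Gao et al. Suppose that, after some rescaling, all distances in the plotted $d$-dimensional portrait are within a factor $1\pm\epsilon$ of those in the true one. Supplementary Section V shows that
$$\ell\le(d+1)(2\epsilon+\epsilon^2)^2.\tag{6}$$
For $K\le2$ and their value $\epsilon=0.2$, the right side is below $1$. With $o(\Gamma)$ neurons, the probability that the PCA plot meets this standard tends to zero.

## 5 Beyond PCA: a limit on every method

Could smoothing, or knowledge of the spectrum, restore the logarithmic law? To test this we give the analyst a great deal of information in advance.

Let $\mathbf C$ be the covariance of Section 4 and fix $\eta\in(0,1]$. Let $\mathcal F_\eta$ consist of the covariances $\mathbf C'$ that have exactly the same eigenvalues as $\mathbf C$ and satisfy
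$$e^{-\eta}\mathbf C\preceq\mathbf C'\preceq e^{\eta}\mathbf C.$$
All these populations have the same scree plot and dimensionality. Their squared pairwise distances, and the mean squares of all their derivatives, agree with those of the reference model to within a factor $e^{\pm\eta}$.

**Theorem 3.** *Fix $K$ and $\eta$, and let $d=2K$. There are $c,c'>0$ such that, for all sufficiently large $V$, every $M\ge d$ and every estimator, some Gaussian population with covariance $\mathbf C'\in\mathcal F_\eta$ has*
$$\mathbb E\ell\ge c\min\{1,\Gamma/M\},\qquad 1-\mathbb E\ell\le c'\min\{(\Gamma/M)^{-1/4},\,M/V\}.$$
*For PCA one can take $\mathbf C'=\mathbf C$.*

The bound in Theorem 1 depends only on the spectrum, so PCA is minimax optimal on $\mathcal F_\eta$ up to a constant. With order $\log V$ neurons, no method can guarantee a mean overlap above order $(\log V)/V$.

## 6 Discussion

### 6.1 Why four task parameters are critical

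A smooth population with no further structure has many slow modes of almost equal variance. The relative gap between the portrait and mode $k$ has order $|k|^2V^{-2/K}$, so its leakage has order $V^{4/K}|k|^{-4}/M$.

The lattice sum of $|k|^{-4}$ converges exactly when $K<4$. Below four parameters, a few competing slow modes set the cost. Above four, all of the roughly $V$ active modes do. At four, every scale contributes equally. The same sum produces the anomalous condensate fluctuations of an ideal Bose gas [Ziff et al., 1977].

### 6.2 Relation to earlier theories of PCA

Bounds that compare the sampling error in operator norm with the spectral gap [Koltchinskii and Lounici, 2017] require $M\gtrsim V^{1+4/K}$ in this model. Relative perturbation bounds [Wahl, 2019, Reiß and Wahl, 2020] improve this to a condition of the form
$$M\gtrsim\frac{\mu_d}{\mu_d-\mu_{d+1}}\sum_{k>d}\frac{\mu_k}{\mu_d-\mu_k}.\tag{7}$$
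That condition has the correct order for one task parameter and is too strong for every larger number.

| $K$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Condition (7) | $V^4$ | $V^2\log V$ | $V^{5/3}$ | $V^{3/2}$ | $V^{1+2/K}$ |
| True threshold | $V^4$ | $V^2$ | $V^{4/3}$ | $V\log V$ | $V$ |

Random matrix theory gives sharp transitions for spikes separated from a bulk [Baik et al., 2005, Paul, 2007]. For certain random spectra with a thin edge, it also gives transitions that anticipate our linear regime [Lee and Schnelli, 2016, Kwak et al., 2021]. Theorem 1 assumes no such separation and no limiting spectral density.

Our upper bound adapts the resolvent barriers of [Batson et al., 2012, Srivastava and Vershynin, 2013]. We impose two barriers at once, which lets us control the eigenvectors without locating the eigenvalues. Our lower bound follows [Wahl, 2022] in combining rotation invariance with an information inequality. We arrange it so that it also forces the overlap to zero.

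### 6.3 What the theory does not say

We have treated the circuit as infinite. If the true portrait is instead computed from $N$ independent neurons, Theorem 1 and the triangle inequality change $(\mathbb E\ell)^{1/2}$ by at most $(c_d'\Gamma/N)^{1/2}$. The thresholds therefore persist when $N\gg\max\{M,\Gamma\}$. We make no claim for smaller circuits or for non-Gaussian tuning.

The portrait in Section 4 carries a fraction of order $1/V$ of the variance. Keeping a fixed fraction would not restore the logarithm, since it would take order $V$ components and hence at least that many neurons. By contrast, a portrait of fixed dimension needs only a bounded number of neurons when its spectral gap is a fixed fraction of the total variance.

Finally, these results do not show that the motor cortical portraits of Gao et al., obtained at an NTC near 10, are inaccurate. They concern how the requirement grows as tasks become more complex.

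# Supplementary Materials

## I Introduction

Section II proves the lower bounds in Theorem 1, and Section III proves the upper bounds. Section IV evaluates the sums for the smooth manifold and proves Theorems 2 and 3. Section V proves (6).

Write $\tau=\Gamma/M$. Implied constants depend only on $d$ in Section III, and only on $K$ and $\eta$ in Section IV.

## II Lower bounds from rotating one mode into another

Let $J$ be a finite set of indices greater than $d$. Let $\mathcal O$ be the orthogonal group of $\operatorname{span}\{e_k:k\le d\text{ or }k\in J\}$, acting as the identity on the orthogonal complement. Put
$$\Gamma_J=\sum_{k\in J}\gamma_k,\qquad D_J=\sum_{k\in J}\frac{\gamma_k}{M+\gamma_k}\ \ge\ \frac{\Gamma_J}{M+\Gamma_J}.$$

**Proposition 4.** *Let $r$ be the mean error of an estimator when the covariance is $U\mathbf CU^T$, with $U$ Haar distributed on $\mathcal O$. Then*
$$r\ge\frac{\Gamma_J}{d(2M+3\Gamma_J)}.\tag{8}$$
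*If $\mu_1=\mu_d$, then also*
$$r\ge\frac{\Gamma_J}{M+4d\Gamma_J},\qquad1-r\le\frac{d+1}{1+D_J}.\tag{9}$$

*Proof.* Let $X$ be a sample with covariance $\mathbf C$. Define the random projection $Q(X)=U^T\hat P(UX)U$, with $U$ independent of $X$. Its mean error against $P$ is $r$. By Haar invariance, $Q(OX)$ has the same law as $OQ(X)O^T$ for every fixed $O\in\mathcal O$.

Write $p_k=\mathbb EQ_{kk}$. Since $Q$ is a projection of rank $d$,
$$\sum_{i\le d}(1-p_i)=dr,\qquad\sum_{k\in J}p_k\le dr,\qquad\sum_{k\in J}\mathbb EQ_{ik}^2\le p_i(1-p_i)\quad(i\le d).\tag{10}$$
The last inequality follows from $\sum_{k\in J}Q_{ik}^2\le Q_{ii}-Q_{ii}^2$ and Jensen's inequality.

Fix $i\le d$ with $\mu_i=\mu_d$, and fix $k\in J$. Let $O_\theta$ rotate $e_i$ toward $e_k$ through the angle $\theta$. We differentiate $\mathbb EQ_{ik}(O_\theta X)$ at $\theta=0$ in two ways.

By the invariance above, the derivative is $p_i-p_k$. On the other hand, only two coordinates of each neuron change their law, and $Q$ is bounded. We may therefore differentiate their Gaussian density under the integral. This gives $\mathbb E[Q_{ik}S]$, where
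$$S=\Big(\frac1{\mu_k}-\frac1{\mu_i}\Big)\sum_{n=1}^M\langle x_n,e_i\rangle\langle x_n,e_k\rangle,\qquad\mathbb ES^2=\frac M{\gamma_k}.$$
By Cauchy–Schwarz,
$$(p_i-p_k)^2\le\frac M{\gamma_k}\,\mathbb EQ_{ik}^2.\tag{11}$$

Next, $p_i\le|p_i-p_k|+\sqrt{p_ip_k}$. Combining this with (11) and applying Cauchy–Schwarz again gives
$$p_i^2\le(1+M/\gamma_k)\,(\mathbb EQ_{ik}^2+p_ip_k).$$
Divide by $1+M/\gamma_k$, sum over $J$ and use (10). After cancelling $p_i$ we obtain
$$p_iD_J\le1-p_i+dr,\tag{12}$$
which also holds when $p_i=0$.

Take $i=d$ and use $1-p_d\le dr$. This yields $dr\ge D_J/(2+D_J)$, and (8) follows.

Now suppose $\mu_1=\mu_d$. Averaging (12) over $i\le d$ gives $(1-r)D_J\le(d+1)r$, which implies the second bound in (9). Also, (10) gives $p_i-p_k\ge1-2dr$, so
$$(p_i-p_k)^2\ge2(p_i-p_k)-1\ge1-4dr.$$
By (10) and (11), $(1-4dr)\Gamma_J/M\le1-p_i$. Averaging over $i$ gives the first bound in (9). ∎

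PCA commutes with rotations, so for PCA the number $r$ equals the mean error at $\mathbf C$ itself. Letting $J$ exhaust the discarded modes proves the lower bound in Theorem 1(a). When $\mu_1=\mu_d$, it also gives $\mathbb E\ell\ge\tau/(1+4d\tau)\ge\tau-4d\tau^2$, which implies the lower bound in Theorem 1(b).

## III Upper bounds from two resolvent barriers

Since $\ell\le1$, we may assume $\tau\le1$. Rescale so that $\mu_d=1$, and put
$$\Delta_k=1-\mu_k\quad(k>d),\qquad\Delta=\Delta_{d+1}.$$
Then $\gamma_k=\mu_k/\Delta_k^2$ and $\Delta\le\Delta_k$. We also have
$$\Delta^{-2}\le4\Gamma.\tag{13}$$
Indeed, $\Delta^{-2}\le2\gamma_{d+1}$ if $\mu_{d+1}\ge1/2$, and $\Delta^{-2}\le4\le4\Gamma$ otherwise.

The vectors $g_k=(\langle x_n,e_k\rangle/\sqrt{\mu_k})_{n\le M}$ are independent standard Gaussian vectors in $\mathbb R^M$. Define
$$G=[g_1,\dots,g_d],\qquad\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_d)\succeq I,\qquad W=\frac1M\sum_{k>d}\mu_kg_kg_k^T.$$
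The neuron-by-neuron matrix with entries $\langle x_n,x_m\rangle/M$ is then $\hat W=W+G\Lambda G^T/M$.

We use one concentration estimate. Let $Z$ be a standard Gaussian matrix with $M$ rows and at most $d$ columns. If $A$ is symmetric, independent of $Z$, and satisfies $\operatorname{Tr}A^2\le2M$, then
$$\Pr\Big(\Big\|\frac{Z^TAZ}M-\frac{\operatorname{Tr}A}MI\Big\|\ge t\Big)\lesssim\frac1{M^2t^4}.\tag{14}$$
To see this, condition on $A$. Each entry of $Z^TAZ-(\operatorname{Tr}A)I$ is a centered quadratic Gaussian polynomial with variance at most $2\operatorname{Tr}A^2$. Its fourth moment is therefore $O(M^2)$, and Markov's inequality gives (14).

### III.I A barrier above the discarded modes

Fix $\delta\in(0,1/4]$ and put $a=1+\delta\Delta\le5/4$. For a positive semidefinite $M\times M$ matrix $B$, let $z(B)$ be the least $z>\|B\|$ such that
$$\operatorname{Tr}(z-B)^{-1}\le aM\qquad\text{and}\qquad\operatorname{Tr}(z-B)^{-2}\le2M.\tag{15}$$
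Both traces decrease continuously from $\infty$ to $0$. So $z(B)$ exists, and at least one of the two inequalities is an equality there. Because ordered eigenvalues are monotone, $B\preceq B'$ implies $z(B)\le z(B')$.

Let $W_k=W-\mu_kg_kg_k^T/M$, and set
$$z=z(W),\qquad R=(z-W)^{-1},\qquad R_k=(z-W_k)^{-1},\qquad A_k=(z(W_k)-W_k)^{-1}.$$
The matrix $A_k$ is independent of $g_k$. Both $R_k$ and $A_k$ are functions of $W_k$, and $z\ge z(W_k)$. Hence
$$R_k\preceq A_k,\qquad R_k^2\preceq A_k^2.\tag{16}$$
Also $R\succeq z^{-1}I$, so (15) gives $z^{-1}\le a$.

### III.II The first barrier is the active one

Let $E_1$ be the event that
$$g_k^TA_kg_k/M\le a+\delta\Delta_k/\mu_k\quad\text{for all }k>d.$$
By (14) and a union bound,
$$\Pr(E_1^c)\lesssim\sum_{k>d}\frac{\mu_k^4}{M^2\delta^4\Delta_k^4}\le\frac{\sum_k\gamma_k^2}{M^2\delta^4}\le\frac{\tau^2}{\delta^4}.\tag{17}$$
The Sherman–Morrison formula states that
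$$Rg_k=\frac{R_kg_k}{1-\mu_kg_k^TR_kg_k/M}.$$
On $E_1$, (16) shows that the denominator is at least $1-\mu_ka-\delta\Delta_k\ge(1-2\delta)\Delta_k$. Therefore, on $E_1$,
$$\frac{\operatorname{Tr}WR^2}M=\sum_{k>d}\frac{\mu_k|Rg_k|^2}{M^2}\le Y:=\frac1{(1-2\delta)^2}\sum_{k>d}\frac{\gamma_k}M\,\frac{|A_kg_k|^2}M.\tag{18}$$

Conditionally on $A_k$, we have $\mathbb E|A_kg_k|^4\le3(\operatorname{Tr}A_k^2)^2\le12M^2$. Minkowski's inequality gives $(\mathbb EY^2)^{1/2}\le14\tau$. The event $E_2=\{Y\le1/4\}$ thus fails with probability $O(\tau^2)$.

The identity $zR^2=R+WR^2$, together with $z^{-1}\le a$, shows that on $E_1$
$$\operatorname{Tr}R^2/M\le a(a+Y).\tag{19}$$
On $E_1\cap E_2$ the right side is at most $15/8<2$. The first inequality in (15) must then be the equality. Taking traces in $zR=I+WR\preceq I+zWR^2$ gives $za\le1+zY$. We conclude that
$$\operatorname{Tr}R=aM\quad\text{and}\quad z\le4/3\qquad\text{on }E_1\cap E_2.\tag{20}$$

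For the sharp constant we need a better estimate of $\mathbb EY$. Put $\omega=\delta+\tau+\tau^2/\delta^4$. By (15), (17) and (19),
$$\mathbb E\operatorname{Tr}R^2/M\le a^2+a\,\mathbb EY+2\Pr(E_1^c)\le1+O(\omega).$$
This argument used only that the modes in $W$ have gaps at least $\Delta$ and that their $\gamma_k$ sum to at most $\Gamma$. It therefore applies to each $W_k$ with the same $a$, and gives $\mathbb E\operatorname{Tr}A_k^2/M\le1+O(\omega)$. Substituting in (18),
$$\mathbb EY\le\tau\,(1+O(\omega)).\tag{21}$$

### III.III The leading components lie above the barrier

Let $E_3$ be the event that
$$\Big\|\frac{G^TRG}M-\frac{\operatorname{Tr}R}MI\Big\|<\delta\Delta\qquad\text{and}\qquad\Big\|\frac{G^TG}M-I\Big\|\le\delta.$$
Since $G$ is independent of $R$, (13) and (14) give $\Pr(E_3^c)\lesssim\tau^2/\delta^4$. The event $E=E_1\cap E_2\cap E_3$ therefore satisfies
$$\Pr(E^c)\lesssim\tau^2/\delta^4.\tag{22}$$

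Work on $E$. By (20), $G^TRG/M\succ I$. Since $\Lambda\succeq I$, the matrix $R^{1/2}G\Lambda G^TR^{1/2}/M$ has $d$ eigenvalues greater than $1$. Now
$$z-\hat W=R^{-1/2}\big(I-R^{1/2}G\Lambda G^TR^{1/2}/M\big)R^{-1/2}.$$
By Sylvester's law of inertia, the top eigenvalues $z_1,\dots,z_d$ of $\hat W$ all exceed $z$.

Let $w_1,\dots,w_d$ be the corresponding orthonormal eigenvectors. The $j$th empirical eigenfunction has coefficient $\sqrt{\mu_k/(Mz_j)}\,g_k^Tw_j$ on $e_k$. Summing the squares over $k>d$ gives
$$d\ell=\sum_{j\le d}\frac{w_j^TWw_j}{z_j}.$$
With $u_j=\Lambda G^Tw_j/(z_j\sqrt M)$, the eigenvalue equation reads
$$w_j=z_j(z_j-W)^{-1}Gu_j/\sqrt M.\tag{23}$$
For $w\ge0$, the function $y\mapsto yw/(y-w)^2$ is nonincreasing on $y>w$. Replacing each $z_j$ by $z$ therefore yields
$$d\ell\le z\sum_{j\le d}u_j^TTu_j,\qquad T=\frac{G^TWR^2G}M.\tag{24}$$
The event $E_1$ depends only on the discarded modes. Averaging over $G$ and using (18),
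$$\mathbb E[\mathbf 1_{E_1}\operatorname{Tr}T]\le d\,\mathbb EY.\tag{25}$$

### III.IV Completing the proof of Theorem 1

*Part (a).* Take $\delta=1/4$. On $E$, all eigenvalues of $z_j(z_j-W)^{-1}$ are at least $1$. So (23) gives
$$1\ge|Gu_j|^2/M\ge\tfrac34|u_j|^2.$$
By (20) and (24), $\ell\le2\operatorname{Tr}T$ on $E$. Then (22) and (25) give $\mathbb E\ell\le28d\tau+O(\tau^2)=O(\tau)$.

*Part (b).* Here $\Lambda=I$. On $E$, orthonormality of the $w_j$ gives
$$\sum_{j\le d}u_ju_j^T\preceq\frac{G^TG}{Mz^2}\preceq\frac{1+\delta}{z^2}I.$$
By (24) and $z^{-1}\le a\le1+\delta$, we have $d\ell\le(1+\delta)^2\operatorname{Tr}T$ on $E$. Equations (21), (22) and (25) now give
$$\mathbb E\ell\le\tau\,(1+O(\omega))+O(\tau^2/\delta^4).$$
Choosing $\delta=\tau^{1/5}/4$ gives $\mathbb E\ell\le\tau+O(\tau^{6/5})$. Together with Section II, this proves Theorem 1. ∎

## IV The random smooth manifold

### IV.I Evaluating the spectral sum

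For the spectrum (4), the discarded modes are those with $|k|^2\ge2$, and
$$\gamma_k=f\big(\beta(|k|^2-1)\big),\qquad f(y)=\frac1{4\sinh^2(y/2)}=\sum_{n\ge1}ne^{-ny}.$$
We have $y^2f(y)\le1$ for all $y>0$, with limit $1$ as $y\to0$. For $K\le3$ the series $s_K$ converges, so dominated convergence gives $\beta^2\Gamma\to s_K$. This is the first line of (5).

For $K\ge4$, write
$$\Gamma=\sum_{n\ge1}nF(n\beta),\qquad F(u)=\sum_{|k|^2\ge2}e^{-u(|k|^2-1)}.$$
Since $\sum_{j\in\mathbb Z}e^{-uj^2}=\sqrt{\pi/u}+O(1)$, we have $F(u)=(\pi/u)^{K/2}(1+O(\sqrt u))$ for $u\le1$. For $u\ge1$ we have $F(u)\le e^{1-u}F(1)$. Hence
$$\Gamma=\Big(\frac\pi\beta\Big)^{K/2}\sum_{n\le1/\beta}n^{1-K/2}\big(1+O(\sqrt{n\beta})\big)+O(\beta^{-2}).$$
The prefactor equals $2^{-K/2}V$.

For $K=4$, the sum is $\ln(1/\beta)+O(1)=\frac12\ln V+O(1)$, and $\beta^{-2}=O(V)$. For $K\ge5$, the sum tends to $\zeta(K/2-1)$ by dominated convergence, and $\beta^{-2}=o(V)$. This proves (5).

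### IV.II A family of nearly identical populations

Apply Proposition 4 with
$$J=\{k:2\le|k|^2\le\eta/\beta\}.$$
On the subspace being rotated, all eigenvalues of $\mathbf C$ lie in $[e^{-\eta}\mu_1,\mu_1]$. Thus $U\mathbf CU^T\in\mathcal F_\eta$ for every $U\in\mathcal O$.

Since $y^2f(y)\ge0.9$ for $y\le1$, every $k\in J$ satisfies
$$0.9\,\beta^{-2}|k|^{-4}\le\gamma_k\le4\beta^{-2}|k|^{-4}.\tag{26}$$
For large $V$, the sum $\sum_{k\in J}|k|^{-4}$ has order $1$ if $K\le3$, order $\log(1/\beta)$ if $K=4$, and order $\beta^{2-K/2}$ if $K\ge5$. Comparing with (5) gives $\Gamma_J\asymp\Gamma$. By (9), $r\gtrsim\min\{1,\Gamma/M\}$.

It remains to bound $D_J$. The set $J$ has order $V$ elements, and each has $\gamma_k\ge0.9$. Hence
$$D_J\gtrsim V/M.\tag{27}$$
We claim that also
$$1+D_J\gtrsim(\Gamma/M)^{1/4}.\tag{28}$$

*Case $K\le3$.* Put $\rho=\sqrt\eta\,(\beta^2M)^{-1/4}\asymp(\Gamma/M)^{1/4}$. If $\rho<2$, then (28) is immediate. Otherwise there are order $\rho^K$ modes with $2\le|k|^2\le\rho^2$. They belong to $J$ and have $\gamma_k\ge0.9M$ by (26). So $D_J\gtrsim\rho^K\ge\rho$.

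*Case $K=4$.* If $M\le\sqrt V$, then (27) gives $D_J\gtrsim\sqrt V\gtrsim\Gamma^{1/4}$. If $M>\sqrt V$, consider the modes of $J$ with $|k|\ge V^{1/8}$. By (26), each has $\gamma_k\le M$. Since the radius of $J$ has order $V^{1/4}$, their $\gamma_k$ sum to order $V\log V$. So $D_J\gtrsim\Gamma/M$, and (28) follows from $1+y\ge y^{1/4}$.

*Case $K\ge5$.* Here $\Gamma\asymp V$, so (27) gives $D_J\gtrsim\Gamma/M$, and (28) follows in the same way.

By (9), (27) and (28),
$$1-r\lesssim\min\{(\Gamma/M)^{-1/4},\,M/V\}.$$
Some $U$ has mean error at least the average $r$. For PCA, every $U$ has the same mean error. This proves Theorem 3.

The last assertion of Theorem 2 is the case of PCA. Its other assertions follow from (5) and Theorem 1. ∎

## V From distortion of the plot to error of the portrait

Normalize the true portrait of Section 4 to be $y(t)=(e_i(t))_{i\le d}$. Then $|y(t)|^2=d$, and the kernel of $P$ is $\langle y(s),y(t)\rangle$. The squared distances form the kernel $H(s,t)=2d-2P(s,t)$, so
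$$\|H\|_{\rm HS}^2=4d(d+1).$$
Let $\hat H$ be the kernel of squared distances in the rescaled PCA plot. By assumption, $|\hat H-H|\le(2\epsilon+\epsilon^2)H$ pointwise.

Let $\Pi$ be the projection that subtracts the mean. Then $P=-\frac12\Pi H\Pi$. The operator $B=-\frac12\Pi\hat H\Pi$ is the Gram operator of the plotted coordinates, so $(I-\hat P)B=0$. Therefore
$$d\ell=\|(I-\hat P)P\|_{\rm HS}^2\le\|P-B\|_{\rm HS}^2\le\tfrac14\|\hat H-H\|_{\rm HS}^2\le d(d+1)(2\epsilon+\epsilon^2)^2.$$
This proves (6). ∎
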